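# Langevin Trajectories with a Varying Moreau–Yosida Parameter: Recovering the Exponent 1/4 for Non-smooth Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-differentiable priors slow down gradient-based Metropolis algorithms. On the $d$-dimensional Laplace distribution, Moreau–Yosida MALA costs $d^{2/3}$ gradient evaluations and Hamiltonian Monte Carlo costs $d^{1/2}$, against $d^{1/4}$ on smooth product targets. We show that this loss can be avoided by letting the smoothing parameter rise and fall within each proposal. The resulting chain is reversible for the unsmoothed target and mixes from a warm start in $O(d^{1/4+\varepsilon})$ gradient evaluations, for any $\varepsilon>0$. The result covers well-conditioned posteriors with a dense Gaussian likelihood and arbitrary local convex Lipschitz penalties, such as the lasso and total variation. With only the leapfrog integrator and soft thresholding, trajectories of unit length are accepted at cost $d^{5/12}$ if the parameter is fixed and $d^{3/8}$ if it varies, up to logarithms. The exponent $5/12$ is sharp.

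## 1 Introduction

Dimension scaling is the main argument for using gradients in Markov chain Monte Carlo. On smooth product targets, the Metropolis-adjusted Langevin algorithm (MALA) explores the state space in order $d^{1/3}$ gradient evaluations [23], and Hamiltonian Monte Carlo (HMC) does so in order $d^{1/4}$ [3]. The posteriors of imaging and sparse regression are not smooth. For them, Pereyra [20] proposed to build the proposal from a Moreau–Yosida envelope with parameter $\lambda$, and to remove the error by a Metropolis step.

Crucinio, Durmus, Jiménez and Roberts [8] studied this method, MY-MALA, with both $\lambda$ and the step size depending on $d$. On the Laplace distribution they found that the cost rises to $d^{2/3}$. They also found that, in the range of $\lambda$ they consider, smoothing has no asymptotic effect at all. This raises two questions. Can smoothing improve the dimension exponent of a Metropolis algorithm? Can it recover what non-differentiability takes away?

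We answer both questions positively for proposals that follow a kinetic Langevin trajectory. A fixed smoothing faces a barrier at $\lambda\asymp d^{-1/3}$, beyond which the smoothed Laplace target is nearly singular with respect to the true one. We cross this barrier by increasing $\lambda$ during the trajectory and decreasing it again before the Metropolis test. The middle of the trajectory then samples a distribution that may be nearly singular with respect to the target, and yet the proposal is accepted with probability tending to one.

We prove three results.

1. With a smooth envelope, a varying parameter and a high-order integrator, the chain mixes from a warm start in $O(d^{1/4+\varepsilon})$ gradient evaluations (Theorem 3). The target need not be a product, and nothing is assumed about the geometry of its non-differentiability set.
2. With the Moreau–Yosida envelope of absolute-value penalties and the leapfrog integrator, step size $d^{-5/12}$ suffices for fixed $\lambda$ and $d^{-3/8}$ for varying $\lambda$, up to logarithms (Theorem 1).
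3. On the Laplace target no fixed $\lambda$ improves on $5/12$, and the choices of $\lambda$ analysed in [8] cannot improve on $1/2$ (Theorem 2).

Section 2 defines the algorithms and reviews earlier work. Section 3 states the results, Section 4 draws their consequences for tuning, and Section 5 lists their limitations. The proofs are in the appendices.

## 2 Background

### 2.1 Smoothed Langevin trajectories

We consider $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U=U^0$ and

$$U^\lambda(x)=\tfrac12\langle x,Qx\rangle-\langle \ell,x\rangle+\sum_j g_j^\lambda(x_{S_j}),\qquad \lambda\in[0,1].$$

The $S_j$ are non-empty sets of coordinates, $g_j=g_j^0$ is a non-smooth penalty, and $g_j^\lambda$ is a smoothing of it. We write $\pi^\lambda\propto e^{-U^\lambda}$.

Let $\Phi_{h,\lambda}$ be one step of size $h$ of an integrator for the Hamiltonian $U^\lambda(x)+|p|^2/2$. We use either the leapfrog map

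$$x^+=x+hp-\tfrac{h^2}2\nabla U^\lambda(x),\qquad p^+=p-\tfrac h2\{\nabla U^\lambda(x)+\nabla U^\lambda(x^+)\},$$

or a palindromic composition of leapfrog maps that has order $q$. Such compositions exist for every even $q$ [27]. They preserve volume and are inverted by negating the momentum before and after the step.

A **move** with parameters $(h,\lambda)$ consists of the updates

$$p\leftarrow\alpha p+s\xi,\qquad (x,p)\leftarrow\Phi_{h,\lambda}(x,p),\qquad p\leftarrow\alpha p+s\xi',$$

where $\alpha=e^{-h/2}$, $s=\sqrt{1-\alpha^2}$, and $\xi,\xi'$ are independent standard Gaussian vectors. A **refreshment** redraws $p\sim N(0,I)$. A **schedule** is a finite list of moves and refreshments. It may be random, provided that its law is unchanged when the list is reversed.

One iteration from $x$ draws a schedule and $p\sim N(0,I)$, runs the schedule to a position $x'$, and accepts $x'$ with probability $1\wedge e^{-W}$, where

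$$W=U(x')-U(x)+\sum_{\text{moves}}\big(\text{change of }|p|^2/2\text{ caused by }\Phi\big).$$

The resulting kernel $P$ is $\pi$-reversible (Appendix A.1). We write $a_d$ for its mean acceptance probability at stationarity.

Our schedules are built from **stages**. The stage from $\lambda$ to $\lambda'$ with step size $h$ and duration $\tau=nh$ consists of $n$ moves. Its $i$-th move has parameters $(h,\lambda_{i-1/2})$, where $\lambda_t=\lambda+(\lambda'-\lambda)t/n$.

For $\Lambda=8^{-N}$, the **ascent** to $\Lambda$ consists of the stages

$$\text{from }2^{-k}\Lambda\text{ to }2^{1-k}\Lambda,\quad\text{with duration }8^{-k}\text{ and step size }h_k,\qquad k=N,N-1,\dots,1.$$

It starts at $\Lambda^{4/3}$. The **descent** is the ascent reversed.

### 2.2 Optimal scaling and related works

On smooth targets, proximal MALA scales like MALA [8, 21]. On non-smooth product targets, the available exponents are $2/3$ for MY-MALA [8] and $1/2$ for unsmoothed leapfrog HMC [9]. HMC with a fixed envelope is studied in [5, 24]. The latter paper proves geometric ergodicity and gives an empirical rule for $\lambda$. Spectral gaps of random walk Metropolis and MALA on non-smooth targets are bounded in [15].

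Given an oracle that samples exactly from the non-smooth factor times a Gaussian, composite targets can be sampled in order $d$ steps [16] and in order $\sqrt d$ steps [14], up to logarithms. We do not use this oracle, which has no closed form for total variation. Unadjusted sampling with a fixed envelope is analysed in [26], and correction by rejection in [25].

One can also run a general smooth sampler on a fixed $\pi^\lambda$. On the Laplace target, closeness in total variation forces a condition number $\kappa$ of order at least $d^{1/3}$. The bound $\sqrt\kappa\,d^{1/4}$ listed in [25, Table 1] then becomes $d^{5/12}$. Any bound that is at least linear in $\kappa$ gives at least $d^{1/3}$, even with the subpolynomial dimension dependence of [11, 19].

With constant $\lambda$, our kernel is the Metropolis-adjusted Langevin trajectory of [22] driven by a smoothed force. Changing the potential inside a proposal goes back to tempered transitions [17] and nonequilibrium candidate Monte Carlo [18], and the identity (A.1) below is that of Crooks [7]. A decreasing Moreau parameter is used in the unadjusted sampler of [12]. Our contribution is to show that such schedules change the dimension exponent, and to compute by how much.

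## 3 Scaling of smoothed Langevin trajectories

Fix $K\ge1$, independent of $d$.

**A1.** $0\preceq Q\preceq KI$. Each $S_j$ has at most $K$ elements, and each coordinate belongs to at most $K$ of the $S_j$. Each $g_j^\lambda$ is convex and $K$-Lipschitz.

**A2.** Each $\pi^\lambda$ is a probability measure satisfying the Poincaré inequality $\operatorname{Var}_{\pi^\lambda}f\le K\,\mathbb E_{\pi^\lambda}|\nabla f|^2$.

**A3.** The map $(u,\lambda)\mapsto g_j^\lambda(u)$ is continuous, and is $C^1$ for $\lambda>0$. The functions $\nabla g_j^\lambda$ and $\partial_\lambda g_j^\lambda$ are $(K/\lambda)$-Lipschitz in $u$. Moreover $|\partial_\lambda g_j^\lambda|\le K$, and the average of $|\partial_\lambda g_j^\lambda|$ over any ball of radius $t$ is at most $K\lambda/t$.

The matrix $Q$ may be dense, and $\ell$ is arbitrary. Assumption A2 holds if $Q\succeq I/K$. It also holds for the Laplace target with the smoothings below. Assumption A3 restricts only the smoothing, as Example 1 will show.

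Constants $C,c>0$ may depend on the constants in the assumptions, on the integrator and on $\varepsilon$, but not on $d$. We write $A\lesssim B$ for $A\le C(\log d)^CB$, and take $d\ge2$.

### 3.1 Moreau–Yosida smoothing

Let $\psi_0(t)=|t|$ and

$$\psi_\lambda(t)=|t|+\frac{(\lambda-|t|)_+^2}{2\lambda}.$$

This is the Moreau–Yosida envelope of $|t|$ plus the constant $\lambda/2$. Its derivative is computed by soft thresholding.

**A4.** $g_j^\lambda(u)=\psi_\lambda(B_ju-c_j)$, where $B_j$ is a row vector with $1/K\le|B_j|\le K$.

This implies A3 with a larger $K$. It covers the lasso, the fused lasso and anisotropic total variation.

**Theorem 1.** *Assume A1, A2 and A4, and use the leapfrog integrator.*

*(a) Let the schedule be one stage of duration $1$ with constant parameter $\lambda$ and step size $h$, where $d^{-1}\le h\le\lambda\le d^{-1/4}$. Then*
$$1-a_d\lesssim\sqrt d\,\big(\lambda^{3/2}+h^2/\lambda\big).$$

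*(b) Let $\Lambda=8^{-N}\in[d^{-1/2},d^{-1/4}]$. Let the schedule be the ascent to $\Lambda$, a stage of duration $1$ at $\Lambda$, and the descent, all with step size $h=2^{-\lceil 9N/2\rceil}$. It has at most $2\Lambda^{-3/2}$ moves, and*
$$1-a_d\lesssim\sqrt d\,\Lambda^2.$$

*Proof.* See Appendix B. ∎

Up to logarithms, $a_d\to1$ therefore holds in (a) with $\lambda=d^{-1/3}$ and $h=d^{-5/12}$. In (b) it holds with $\Lambda=d^{-1/4}$ and $h=d^{-3/8}$. The next result shows that (a) is sharp, so the gain in (b) is due to the variation of $\lambda$.

**Theorem 2.** *Let $U^\lambda(x)=\sum_{j=1}^d\psi_\lambda(x_j)$, with $\psi_0'=\operatorname{sgn}$. Use the leapfrog integrator and one stage of duration $1$ with constant parameter $\lambda\in[0,1]$. There are absolute constants $c,c',h_0>0$ such that, for $h\le h_0$,*
$$a_d\le\exp\Big\{-cd\Big(\lambda^3+\frac{h^4}{(\lambda+h)^2}\Big)\Big\}\le\exp(-c'dh^{12/5}).$$

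*Proof.* See Appendix C. ∎

### 3.2 Regular smoothing

The term $h^2/\lambda$ in Theorem 1 comes from the jumps of $\psi_\lambda''$. A smoother envelope, combined with a more accurate integrator, removes it.

**A5.** For $\lambda>0$, each $g_j^\lambda$ is $C^\infty$, and $\|D^tg_j^\lambda\|_\infty\le K_t\lambda^{1-t}$ for all $t\ge2$, with $K_t$ independent of $d$ and $j$.

**Example 1 (any penalty).** Let $g_j$ be any convex Lipschitz function, and put $g_j^\lambda(u)=\mathbb E\,g_j(u+\lambda Z)$ with $Z$ standard Gaussian. The derivative bounds in A3 and A5 follow by differentiating the Gaussian kernel. Also $\partial_\lambda g_j^\lambda=\lambda\operatorname{div}\nabla g_j^\lambda\ge0$, so the divergence theorem bounds its average over a ball of radius $t$ by $C\lambda/t$. Hence A3 and A5 hold.

**Example 2 (closed forms).** Let $g_j(u)=|B_ju-c_j|$, where $B_j$ is a matrix with norm in $[1/K,K]$. This includes isotropic total variation and the overlapping group lasso. Take $g_j^\lambda=\lambda\psi(g_j/\lambda)$, where $\psi$ is smooth, even and convex, with $\psi(t)=|t|$ for $|t|\ge1$. Then A3 and A5 hold. One evaluation of $\nabla U^\lambda$ costs a product with $Q$ and $O(d)$ further operations.

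Fix $\varepsilon\in(0,1/4]$ and an integrator of order $q\ge20/\varepsilon$. Let $\Lambda$ be the largest power of $1/8$ not exceeding $d^{-1/4-\varepsilon/2}$. Let $\theta$ be the largest power of $1/2$ not exceeding $d^{-\varepsilon/2}$, and put $h_k=\theta2^{-k}\Lambda$ for $k\ge0$. The schedule is

$$\text{ascent},\quad\text{refreshment},\quad\text{plateau},\quad\text{refreshment},\quad\text{descent}.$$

The plateau uses the parameter $\Lambda$ and is drawn as follows.

- With probability $1/2$ it is empty.
- With probability $1/4$ it has $J$ moves of size $h_0$, with $J$ uniform on $\{1,\dots,1/h_0\}$.
- With probability $1/4$ it has one move, whose size is uniform on $(0,h_0)$.

**Theorem 3.** *Assume A1, A2, A3 and A5. The kernel $P$ just defined is $\pi$-reversible, uses at most $Cd^{1/4+\varepsilon}$ gradient evaluations per iteration, and satisfies $1-a_d\lesssim d^{-\varepsilon}$. For every initial law $\rho\le M\pi$ and every $t\ge1$,*
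$$\|\rho P^t-\pi\|_{\mathrm{TV}}\le M\big\{(1-c)^t+Ct\,d^{-\varepsilon}(\log d)^C\big\}.$$
*In particular, for fixed $M$ and $\eta\in(0,1)$ and all large $d$, accuracy $\eta$ is reached after $O\big(d^{1/4+\varepsilon}\log(2M/\eta)\big)$ gradient evaluations.*

*Proof.* See Appendix D. ∎

The exponent has a simple explanation. Doubling $\lambda$ at once changes a fraction $\lambda$ of the penalty terms by about $\lambda$ each, which gives $W$ a variance of order $d\lambda^3$. A coordinate stays near a kink only for a time of order $\lambda$. Spreading the change over a unit of time therefore averages about $1/\lambda$ nearly independent contributions, and the variance falls to about $d\lambda^4$. The proofs establish this for dependent coordinates, away from equilibrium.

## 4 Practical implications

The table gives the exponent of $d$ in the number of gradient evaluations per unit of accepted Langevin or Hamiltonian time.

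| Proposal | Smoothing | Exponent | Source |
|---|---|---|---|
| MY-MALA | $\lambda=O(h^2)$ | $2/3$ | [8] |
| Leapfrog HMC | none | $1/2$ | [9] |
| Leapfrog trajectory | Moreau–Yosida, fixed | $5/12$ | Theorems 1(a) and 2 |
| Leapfrog trajectory | Moreau–Yosida, varying | at most $3/8$ | Theorem 1(b) |
| High-order trajectory | regular, varying | at most $1/4+\varepsilon$ | Theorem 3 |

The step size $h$ corresponds to the proposal standard deviation of MALA. The usual proximal choice $\lambda\propto h^2$ should not be carried over to trajectories, since by Theorem 2 any $\lambda=O(h)$ forces $h=O(d^{-1/2})$. The best fixed choice is much larger, namely $\lambda\asymp h^{4/5}$. With a schedule, the peak value in Theorem 1(b) is $\Lambda\asymp h^{2/3}$. Varying $\lambda$ requires no Jacobian and no normalising constant.

## 5 Discussion

Smoothing improves the dimension exponent of an exact Metropolis algorithm once it is combined with momentum. Varying it within a proposal brings the exponent arbitrarily close to that of leapfrog HMC on smooth targets.

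The results have several limits. Theorem 3 needs a warm start and concerns fixed accuracy as $d\to\infty$. Its constants and the order of its integrator grow as $\varepsilon\to0$, and on smooth targets such integrators do better than $1/4$. Theorem 1 bounds rejection probabilities and is not a mixing statement. We do not prove that $3/8$ and $1/4$ are optimal, we do not identify limiting acceptance rates, and we report no simulations. Hard constraints and non-local penalties fall outside A1.

## A Preliminary results

In the upper bounds we may take $d$ large. A quantity is *negligible* if it is $O(d^{-t})$ for every $t$.

We may also suppose that $U^\lambda$ is $C^\infty$ for $\lambda>0$. This is part of A5. Under A4, convolve $\psi_\lambda$ with a smooth bump of width tending to zero, keeping $d$ and the schedule fixed. The potentials and their gradients converge uniformly. Hence A1–A3 persist with a larger constant, and the total variation distances estimated below converge.

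### A.1 Forward and backward paths

Put $\mu^\lambda=\pi^\lambda\otimes N(0,I)$. Fix a schedule, and let $z_i=(x_i,p_i)$ be the states between its items. Attach to $z_i$ the reference law $\mu_i=\mu^{\lambda_i}$, with $\lambda_i$ as in the definition of a stage. At each end of the schedule add an idle move ($h=0$), across which the reference parameter jumps from or to $0$.

Move $i$ passes through the states $z_{i-1}$, $z_i^-$, $z_i^+=\Phi(z_i^-)$ and $z_i$. Define

$$w_i=\log\frac{\mu_{i-1}(z_i^-)}{\mu_i(z_i^+)},\qquad w_{k,l}=\sum_{i=k+1}^lw_i,$$

with $w_i=0$ for a refreshment. Let $\mathbb P_{k,l}$ be the law of the path from $z_k$ to $z_l$ when $z_k\sim\mu_k$. Let $\widetilde{\mathbb P}_{k,l}$ be its law when $z_l\sim\mu_l$ and the items are run backwards, using $\Phi^{-1}$. Then

$$\frac{d\widetilde{\mathbb P}_{k,l}}{d\mathbb P_{k,l}}=e^{-w_{k,l}}.\tag{A.1}$$

Indeed, momentum updates are reversible for every $\mu^\lambda$. For one move, both laws are thus obtained by drawing $z_i^-$ and then generating $z_{i-1}$ and $z_i$ by momentum updates from $z_i^-$ and $z_i^+$. The density of $z_i^-$ is $\mu_{i-1}$ in one case and $\mu_i\circ\Phi$ in the other. The general case follows by multiplication.

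Negating momenta turns the backward law into the forward law of the reversed schedule, and turns $w$ into $-w$. Over the whole schedule $w$ telescopes to $W$, so accepted paths have measure $\mathbb P\wedge\widetilde{\mathbb P}$. Averaging over the schedule shows that $P$ is reversible.

Write

$$\Delta_{k,l}=\|\mathbb P_{k,l}-\widetilde{\mathbb P}_{k,l}\|_{\mathrm{TV}}=\mathbb E_{k,l}(1-e^{-w_{k,l}})_+.$$

Over the whole schedule this is the rejection probability. We shall use

$$\Delta_{k,l}\le\Delta_{k,i}+\Delta_{i,l},\tag{A.2}$$

$$\mathbb E_{k,l}\big[G(z_l);\,w_{k,l}\le1\big]\le e\,\mu_l(G)\qquad(G\ge0).\tag{A.3}$$

For (A.2), compare both laws with the path started from $z_i\sim\mu_i$ and run in both directions. Inequality (A.3) follows from (A.1).

### A.2 Sums of local functions

The next lemma is an inequality of Efron–Stein type, proved by Hörmander's $L^2$ method. For related inequalities with a separable non-smooth part, see [1]. Its useful feature is that derivatives in the local variables do not appear in the bound.

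Let $\zeta\sim\pi^\lambda\otimes N(0,I_{3d})$, with four coordinates attached to each *site* $1,\dots,d$.

**Lemma 1.** *Let $V(\zeta)$ be a $C^1$ and $C$-Lipschitz map whose entries are also attached to sites. Let $G_j(\zeta,V)$ be $C^1$ functions, depending only on entries at the sites of a set $N_j$. Suppose that $|N_j|\le C$ and that each site lies in at most $C$ of these sets. Then*
$$\operatorname{Var}\sum_jG_j(\zeta,V(\zeta))\le C\sum_j\mathbb E\big[G_j^2+|\nabla_VG_j|^2\big].$$

*Proof.* Let $H$ be the potential of $\zeta$, and put $\partial_k^*=-\partial_k+\partial_kH$ and $\mathcal A=\sum_k\partial_k^*\partial_k$. Norms are in $L^2$. For $\varphi\in C_c^\infty$, Bochner's identity with convexity, and the Poincaré inequality, give

$$\mathbb E\|\nabla^2\varphi\|_{\mathrm F}^2\le\|\mathcal A\varphi\|^2,\qquad \|\nabla\varphi\|^2\le K\|\mathcal A\varphi\|^2.\tag{A.4}$$

By A1, $\partial_kH=\gamma_k+O(1)$, where $\gamma_k$ is affine and $|\partial_k\gamma_k|\le K$. For $f\in C_c^\infty$ we have $\mathbb E[\gamma_kf^2\partial_kH]=\mathbb E\,\partial_k(\gamma_kf^2)$. Cauchy–Schwarz then gives $\|\gamma_kf\|\le C(\|f\|+\|\partial_kf\|)$. Taking $f=\partial_k\varphi$ and using (A.4),

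$$\sum_k\|\partial_k^*\partial_k\varphi\|^2\le C\|\mathcal A\varphi\|^2.$$

Now expand $\mathbb E[\sum_jG_j\,\mathcal A\varphi]$ as a sum over $j$ and $k$. The terms in which coordinate $k$ belongs to a site of $N_j$ total at most $C(\sum_j\|G_j\|^2)^{1/2}\|\mathcal A\varphi\|$. After integration by parts, the other terms total

$$\sum_j\mathbb E\big\langle\nabla_VG_j,\;DV(\nabla\varphi-\mathbf 1_{N_j}\nabla\varphi)\big\rangle.$$

By bounded overlap, this is at most $C(\sum_j\|\nabla_VG_j\|^2)^{1/2}\|\nabla\varphi\|$. For a smooth convex potential, the functions $\mathcal A\varphi$ are dense among centred $L^2$ functions [6]. The lemma follows by duality. ∎

**Lemma 2.** *Let $x\sim\pi^\lambda$.*

*(a) Each coordinate of $x-\mathbb Ex$ and of $Qx-\ell$ exceeds $t$ in absolute value with probability at most $Ce^{-ct}$.*

*(b) The density of $x_{S_j}$ at $u$ is at most $C\exp(-c|u-\mathbb Ex_{S_j}|)$.*

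*(c) For $0\le\lambda'\le\lambda$, we have $\|\pi^\lambda-\pi^{\lambda'}\|_{\mathrm{TV}}\le C\sqrt{d\lambda}\,(\lambda-\lambda')$.*

*Proof.* (a) A Poincaré inequality implies exponential concentration of Lipschitz functions around their means [2]. The coordinates of $\mathbb E(Qx-\ell)$ are bounded because $\mathbb E\nabla U^\lambda=0$.

(b) For a unit vector $v$ supported on $S_j$, we have $\mathbb E[\langle v,x-\mathbb Ex\rangle\langle v,\nabla U^\lambda\rangle]=1$. With (a) and A2, this places the covariance of $x_{S_j}$ between $cI$ and $KI$. The marginal is log-concave. In dimension at most $K$, every centred log-concave density with identity covariance is bounded by $Ce^{-c|u|}$ [13].

(c) We have $\partial_\lambda\pi^\lambda(A)=-\operatorname{Cov}(\mathbf 1_A,\partial_\lambda U^\lambda)$. By A3, (b) and a covering by unit balls, $\mathbb E(\partial_\lambda g_j^\lambda)^2\le C\lambda$. Lemma 1 gives $\operatorname{Var}\partial_\lambda U^\lambda\le Cd\lambda$. Integrate in $\lambda$. ∎

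### A.3 From equilibrium variances to total variation

Call a stage of $n$ moves **$\delta$-controlled** if every interval $I=\{k+1,\dots,l\}$ of its moves admits a decomposition

$$w_{k,l}=m_I+\sum_{i\in I}(Y_i+M_i)\tag{A.5}$$

whose *size*, defined as $(\sum_{i\in I}\|Y_i\|)^2+\sum_{i\in I}\|M_i\|^2$, is at most $\delta^2|I|/n$. Here $m_I$ is a constant. The terms $Y_i$ and $M_i$ may depend on $I$, are functions of $z_{i-1}$ and the noises of move $i$, and satisfy $\mathbb E[M_i\mid z_{i-1}]=0$. Their $L^2$ norms are computed with $z_{i-1}\sim\mu_{i-1}$.

No bound on $m_I$ is required. The next proof obtains one from (A.1).

**Lemma 3.** *If a stage and its reversal are $\delta$-controlled, and $\Delta_{i-1,i}\le\delta$ for all $i$, then $\Delta_{0,n}\le C\delta\log(2n)$.*

*Proof.* Put $n_*=\log_2(2n)$ and $\eta=\delta n_*$. We prove $\Delta_{k,l}\le C_0\eta$ by induction on $l-k$, where $C_0\ge1$ is the absolute constant produced at the end of the proof. We may assume that $\eta$ is small in terms of $C_0$. Single moves are covered by hypothesis, so let $l-k\ge2$.

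Under $\mathbb P_{k,l}$, let $i_*$ be the first $i$ with $w_{k,i}>1$, or $\infty$ if there is none. We use Rademacher–Menshov chaining. For each dyadic subinterval $I$ of $\{k+1,\dots,l\}$, counted from $k$, put

$$R_I=\sum_{i\in I}(Y_i+M_i)\mathbf 1\{i_*\ge i\}.$$

By (A.3) and orthogonality of martingale differences, $\mathbb ER_I^2\le2e\delta^2|I|/n$. There are at most $n_*$ dyadic levels, so $R=(n_*\sum_IR_I^2)^{1/2}$ satisfies $\mathbb ER^2\le2e\eta^2$. Each initial segment is a union of at most $n_*$ dyadic intervals. Hence there are constants $m_i$ such that

$$|w_{k,i}-m_i|\le R\qquad\text{for }k<i\le i_*\wedge l.\tag{A.6}$$

We claim that $m_i\le1/2$ for $k<i<l$. Suppose this holds at all indices before $i$. On $\{R\le1/4\}$, (A.6) then rules out $i_*<i$, so $m_i\le w_{k,i}+1/4$. The induction hypothesis gives $\mathbb P(w_{k,i}>1/4)\le5C_0\eta$. The events $\{R\le1/4\}$ and $\{w_{k,i}\le1/4\}$ therefore intersect, which proves the claim.

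It follows that $i_*\ge l$ on $\{R\le1/4\}$. With $w=w_{k,l}$ and $m=m_l$, we obtain

$$\mathbb E(1\wedge|w-m|)\le4\mathbb ER\le10\eta.$$

The reversed stage gives in the same way $\widetilde{\mathbb E}(1\wedge|w-\widetilde m|)\le10\eta$ for a constant $\widetilde m$. By (A.2), $\Delta_{k,l}\le2C_0\eta\le1/2$. Integrating against $\mathbb P\wedge\widetilde{\mathbb P}$, which has mass at least $1/2$, yields $|m-\widetilde m|\le40\eta$.

Let $A=\{|w-m|\le1\}$. By (A.1),

$$\widetilde{\mathbb P}(A)=e^{-m}\,\mathbb E[e^{m-w};A].$$

Both $\widetilde{\mathbb P}(A)$ and the expectation are $1+O(\eta)$, so $m=O(\eta)$. Hence $\Delta_{k,l}\le\mathbb E(1\wedge|w|)=O(\eta)$. The implied constant is absolute, and we take it as $C_0$. ∎

## B Proof of Theorem 1

Throughout this appendix we consider a stage with parameters in $[\lambda,2\lambda]$, where

$$d^{-1}\le h\le\lambda\le d^{-1/4},\qquad \tau=nh\le1.\tag{B.1}$$

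### B.1 A single move

The lower bound on $h$ is not used in this subsection. Let $\zeta=(x,p,\xi,\xi')$ be the input of a move, with $(x,p)\sim\mu^{\lambda'}$ for some $\lambda'\in[\lambda,2\lambda]$. Put $p^-=\alpha p+s\xi$. The integrator evaluates gradients $f^{(t)}$ of the smoothed potential at a bounded number of points

$$x^{(t)}=x+\gamma_thp^-+h^2\sum_{t'<t}\gamma_{tt'}f^{(t')},$$

with fixed coefficients. The output of the move is

$$\widehat z+(h^2e,\,he'),\qquad \widehat z=(x+hp^-,\ \alpha p^-+s\xi'),\tag{B.2}$$

where $e$ and $e'$ are bounded linear combinations of the $f^{(t)}$. We call $\widehat z$ the *free* output.

**Locality.** Let $V$ consist of $V_0=Qx-\ell$ and the vectors $V_t=Q(x^{(t)}-x)/h$. The gradient of the potential is $(C/\lambda)$-Lipschitz and $h\le\lambda$, so $V$ is a $C$-Lipschitz function of $\zeta$.

In the formulas for the move, replace $Qx^{(t)}-\ell$ by $V_0+hV_t$ and regard $V$ as an independent variable. Call two sites adjacent if they share a set $S_j$. Each entry of $e$ and $e'$ then depends only on entries of $(\zeta,V)$ within a bounded graph distance, and its $V$-gradient is $O(1)$. This is the form required by Lemma 1.

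**The good event.** Put $L=(\log d)^2$. The *good event* is that all entries of

$$x-\mathbb Ex,\quad Qx-\ell,\quad p^-,\quad Qp^-,\quad\xi,\quad\xi'$$

are at most $L$ in absolute value. By Lemma 2(a), its complement has negligible probability. Since $\|Q\|_{\infty\to\infty}\le K\sqrt d\le K/h^2$, induction on $t$ gives $|f^{(t)}|_\infty\le CL$ on the good event. Hence $|e|_\infty+|e'|_\infty\le CL$ there.

All quantities that we estimate on the good event have fourth moments polynomial in $d$. The complement therefore contributes negligibly to their $L^2$ norms.

**Accuracy under A5.** Let $\bar\lambda$ be the parameter of the move. Measure position and time in units of $\bar\lambda$, so that the step size becomes $\bar\theta=h/\bar\lambda$ and the vector field becomes

$$(\tilde x,p)\mapsto\big(p,-\bar\lambda\nabla U^{\bar\lambda}(\bar\lambda\tilde x)\big).$$

Its derivatives of orders $1$ to $q+2$ are bounded multilinear maps for the norm $|\cdot|_\infty$. This follows from A1, A5 and $\bar\lambda^2\sqrt d\le4$. On the good event its initial value is $O(L)$.

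As functions of $\bar\theta$, the integrator $\Phi$ and the exact flow $\Phi^*$ have the same Taylor polynomial of degree $q$. The same holds for their derivatives in the initial point. The chain rule and Grönwall's lemma bound the next derivatives by a polynomial in $L$. Thus, on the good event and in these units,

$$|\Phi-\Phi^*|_\infty+\|D\Phi-D\Phi^*\|_{\infty\to\infty}\lesssim\bar\theta^{\,q+1}.\tag{B.3}$$

In particular, the change $E$ of the Hamiltonian under $\Phi$ satisfies $|E|\lesssim d\,\bar\theta^{\,q+1}$ on the good event.

### B.2 Comparison with free motion

Let $h\le r\le1$ and $d^{-3}\le A\le1$. Call a function $b:\mathbb R^{S_j}\to[0,1]$ **$r$-thin** if it vanishes outside a ball of radius $CL$ and its average over every ball of radius $t$ is $\lesssim r/t$. A family of $C^1$ functions $F_{ij}(u,u')$ has **type $(A,r)$** if

$$|F_{ij}(u,u')|\lesssim A\{b_{ij}(u)+b'_{ij}(u')\},\qquad|\nabla F_{ij}|\lesssim A/r,$$

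with $b_{ij}$ and $b'_{ij}$ both $r$-thin.

The next lemma is a discrete form of the Itô–Tanaka trick. We solve the backward equation without forces and treat the forces as a remainder.

**Lemma 4.** *For a family of type $(A,r)$ and an interval $I=\{k+1,\dots,l\}$, the sum*
$$\sum_{i\in I}\sum_jF_{ij}(x_{i-1,S_j},x_{i,S_j})$$
*has a decomposition of the form (A.5) with size $\lesssim dA^2r^2|I|/h$.*

*Proof.* Fix $j$ and omit it from the notation until the last step.

*Step 1: the free chain.* Let $y_i=(u_i,v_i)$ evolve by the free update in (B.2), restricted to $S_j$. This chain preserves $\nu=\mathrm{Leb}\otimes N(0,I)$. Write $\widehat y$ for one free update of $y=(u,v)$. Starting from $\chi_l=\sigma_l=0$, define

$$\Psi_i(u,y')=F_i(u,u')+\chi_i(y'),\qquad\chi_{i-1}(y)=\mathbb E\,\Psi_i(u,\widehat y),\qquad\sigma_{i-1}^2(y)=\operatorname{Var}\Psi_i(u,\widehat y).$$

Orthogonality of martingale differences gives

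$$\|\chi_k\|_\nu^2+\sum_{i=k}^{l-1}\|\sigma_i\|_\nu^2=\int\mathbb E\Big[\Big(\sum_{i\in I}F_i(u_{i-1},u_i)\Big)^2\,\Big|\,y_k=y\Big]\,\nu(dy).$$

Under $\nu$, the increment $u_{i+t}-u_i$ is independent of $u_i$. It equals $h$ times a sum of $t$ standard Gaussian velocities whose correlations are at least $e^{-1}$. It is therefore an isotropic Gaussian with standard deviation at least $cth$.

Such a Gaussian is a mixture of uniform laws on balls, so an $r$-thin function $b$ satisfies $\mathbb E[b(u_{i+t})\mid u_i]\lesssim r/(th)$. Also $\int b\lesssim r$. Expanding the square, we get

$$\|\chi_k\|_\nu^2+\sum_i\|\sigma_i\|_\nu^2\lesssim A^2|I|\,r\Big(1+\sum_{t=1}^n\frac r{th}\Big)\lesssim\frac{A^2r^2|I|}h=:\Sigma.\tag{B.4}$$

*Step 2: sensitivity to forces.* Displacing $y$ by $(h^2e,he')$ has the same effect on $\widehat y$ as shifting the two noises by

$$\beta=(h/s)\,(e+\alpha e',\,-\alpha e).$$

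Consequently,

$$\chi_i\big(y+(h^2e,he')\big)-\chi_i(y)=\mathbb E\Big[\big\{\Psi_{i+1}(u+h^2e,\widehat y)-\chi_i(y)\big\}\exp\big(\langle\beta,(\xi,\xi')\rangle-\tfrac12|\beta|^2\big)\Big].$$

We have $h/s\le\sqrt{2h}$, so $|\beta|\le1$ when $|e|+|e'|\le CL$. In that range, differentiation and Cauchy–Schwarz give

$$\big|\nabla_{e,e'}\,\chi_i\big(y+(h^2e,he')\big)\big|\lesssim\sqrt h\,\sigma_i(y)+h^2A/r.\tag{B.5}$$

Since $|\chi_i|+\sigma_i\lesssim nA$, this also bounds $\nabla\chi_i$ everywhere by a polynomial in $d$.

*Step 3: the true chain.* Now let $y_i=(u_i,v_i)$ be the restriction of the true state $z_i$ to $S_j$. Let $\widehat y_i$ be the free update of $y_{i-1}$ with the same noises. Telescoping gives

$$\sum_{i\in I}F_i(u_{i-1},u_i)=\chi_k(y_k)+\sum_{i\in I}(M_{ij}+\rho_{ij}),$$

where

$$M_{ij}=\Psi_i(u_{i-1},\widehat y_i)-\chi_{i-1}(y_{i-1}),\qquad\rho_{ij}=\Psi_i(u_{i-1},y_i)-\Psi_i(u_{i-1},\widehat y_i).$$

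When $z_{i-1}\sim\mu_{i-1}$, the law of $y_{i-1}$ is at most $C\nu$ by Lemma 2(b). By invariance of $\nu$, so is the law of $\widehat y_i$. We now sum each kind of term over the $O(d)$ values of $j$.

Put $M_i=\sum_jM_{ij}$. Given $z_{i-1}$, each $M_{ij}$ is centred and depends only on the noises at $S_j$. Bounded overlap and (B.4) give $\sum_i\|M_i\|^2\lesssim d\Sigma$.

By Lemma 1 and (B.4), $\sum_j\chi_{kj}$ has variance $\lesssim d\Sigma$ under $\mu_k$.

On the good event, (B.2) and (B.5) give

$$|\rho_{ij}|+|\nabla_V\rho_{ij}|\lesssim\sqrt h\,\sigma_{ij}(\widehat y_i)+h^2A/r.$$

Lemma 1, followed by Cauchy–Schwarz in $i$, yields

$$\sum_{i\in I}\Big(\operatorname{Var}\sum_j\rho_{ij}\Big)^{1/2}\lesssim\sqrt{h|I|\,d\Sigma}+|I|\sqrt d\,h^2A/r\lesssim\sqrt{d\Sigma}.$$

The last step uses $h|I|\le1$ and $h\le r$.

Let $Y_i$ be the centred version of $\sum_j\rho_{ij}$, and add the centred version of $\sum_j\chi_{kj}$ to $Y_{k+1}$. Collecting the means in $m_I$ gives the decomposition. ∎

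### B.3 One stage

**Proposition 1.** *Assume A1–A3 and (B.1).*

*(a) Under A4 with the leapfrog integrator, a stage from $\lambda$ to $2\lambda$, or from $2\lambda$ to $\lambda$, satisfies*
$$\Delta_{0,n}\lesssim\sqrt d\,\Big(\frac{\lambda^2}{\sqrt\tau}+\frac{\sqrt\tau\,h^2}\lambda\Big).$$
*For a stage with constant parameter $\lambda$, the first term can be omitted.*

*(b) Under A5 with $(h/\lambda)^q\le d^{-10}$, a stage from $\lambda$ to $2\lambda$, or from $2\lambda$ to $\lambda$, satisfies $\Delta_{0,n}\lesssim\sqrt d\,\lambda^2/\sqrt\tau$.*

*Proof.* We verify the hypotheses of Lemma 3, taking for $\delta$ the claimed bound times $C(\log d)^C$. The argument applies equally to the reversed stage. Up to an additive constant,

$$w_i=(U^{\lambda_{i-1/2}}-U^{\lambda_{i-1}})(x_{i-1})+(U^{\lambda_i}-U^{\lambda_{i-1/2}})(x_i)+E_i,\tag{B.6}$$

where $E_i$ is the change of $U^{\lambda_{i-1/2}}(x)+|p|^2/2$ under $\Phi$.

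Below we multiply local terms by smooth cutoffs that equal $1$ on the good event. The resulting errors are negligible in $L^2$ and are included in $Y_i$.

*Changes of parameter.* In each local summand of the first two terms of (B.6), cut off the argument at distance $CL$ from $\mathbb E_{\mu_{i-1}}x_{S_j}$. By A3, the resulting family has type $(\lambda/n,\lambda)$. Lemma 4 gives size $\lesssim(d\lambda^4/\tau)|I|/n$. These terms vanish in a constant stage.

*Energy errors in (b).* By (B.3), $\|E_i\|\lesssim d^{-9}$. We include $E_i$ in $Y_i$. This is permissible since $n\le d$ and $\delta\ge d^{-3/2}$.

*Energy errors in (a).* Write $\bar\lambda=\lambda_{i-1/2}$ and $\psi=\psi_{\bar\lambda}$. Let $f$ and $f^+$ be the gradients of $U^{\bar\lambda}$ at $x_{i-1}$ and $x_i$. The leapfrog formulas give

$$E_i=U^{\bar\lambda}(x_i)-U^{\bar\lambda}(x_{i-1})-\tfrac12\langle x_i-x_{i-1},f+f^+\rangle+\tfrac{h^2}8\big(|f^+|^2-|f|^2\big).$$

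The trapezoidal rule is exact for the quadratic part of the potential. Hence

$$E_i=\sum_jT(B_jx_{i-1,S_j}-c_j,\;B_jx_{i,S_j}-c_j)+\tfrac{h^2}8\big(|f^+|^2-|f|^2\big),\tag{B.7}$$

where

$$T(t,t')=\int_t^{t'}\Big(\frac{t+t'}2-v\Big)\psi''(v)\,dv.$$

We have $|T|\le|t'-t|^2/\lambda$ and $|\nabla T|\le C|t'-t|/\lambda$. Moreover, $T$ vanishes unless the segment from $t$ to $t'$ meets $\{\pm\bar\lambda\}$. After mollification, this set is replaced by an arbitrarily small neighbourhood of it.

Cut off the $j$-th summand where $|u'-u|>CLh$, and where $u$ is farther than $CL$ from its mean. Its support in $u$ then lies in a ball of radius $CL$ and in two slabs of width $CLh$. The family has type $(h^2/\lambda,h)$, so Lemma 4 gives size $\lesssim(d\tau h^4/\lambda^2)|I|/n$.

The last term of (B.7) is a sum over sites of $G_k=\frac{h^2}8(f_k^+-f_k)(f_k^++f_k)$. Put $V^+=Q(x_i-x_{i-1})/h$, which is one of the blocks of $V$. On the good event,

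$$|f_k^++f_k|\lesssim1,\qquad|f_k^+-f_k|\lesssim h|V_k^+|+h/\lambda,\qquad|V^+|^2\lesssim d.$$

The $V$-gradients of $f_k^++f_k$ and $f_k^+-f_k$ are $O(1)$ and $O(h)$ respectively. Lemma 1 bounds the variance of $\sum_kG_k$ by $\lesssim dh^6/\lambda^2$. Including its centred version in $Y_i$ adds size

$$\lesssim|I|^2dh^6/\lambda^2\le(d\tau h^4/\lambda^2)|I|/n.$$

The stage is therefore $\delta$-controlled in both cases.

*Single moves.* By Appendix A.1, $\Delta_{i-1,i}$ is the total variation distance between the densities $\mu_{i-1}$ and $\mu_i\circ\Phi$. Replace both reference laws by $\mu^{\bar\lambda}$. In a constant stage this changes nothing. Otherwise, by Lemma 2(c), it costs at most $C\sqrt{d\lambda}\,\lambda/n\le C\sqrt d\,\lambda^2/\sqrt\tau$. It remains to bound $\mathbb E|E_i|$ under $\mu^{\bar\lambda}$. In case (b), this is done by (B.3).

In case (a), let $E(h')$ be the energy error at step size $h'\le h$. By Lemma 2(b), each summand $T$ in (B.7) has second moment $\lesssim h^5/\lambda^2$. Its $V$-gradient is $\lesssim h^3/\lambda$ on the good event. Together with the preceding estimate, Lemma 1 gives

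$$v:=\sup_{h'\le h}\operatorname{Var}E(h')\lesssim dh^5/\lambda^2\le d\tau h^4/\lambda^2.$$

We may assume $v<1/8$, since otherwise the required bound is trivial. The map $\Phi$ followed by momentum negation is a volume-preserving involution that changes the sign of $E$. Thus $m(h')=\mathbb EE(h')$ satisfies

$$0\le m=\mathbb E\big[E(1-e^{-E});\,E>0\big]\le v+m^2.$$

This excludes $m=1/2$. Since $m$ is continuous and $m(0)=0$, we get $m<1/2$, and hence $m\le2v$. Therefore $\mathbb E|E(h)|\le2\sqrt v$, as required. ∎

### B.4 Conclusion

For part (a), the two idle moves contribute $C\sqrt d\,\lambda^{3/2}$ by Lemma 2(c). The stage contributes $\lesssim\sqrt d\,h^2/\lambda$. Add these using (A.2).

For part (b), note that $\Lambda^{3/2}/\sqrt2\le h\le\Lambda^{3/2}$, so (B.1) holds at every stage. The idle moves contribute $C\sqrt d\,(\Lambda^{4/3})^{3/2}=C\sqrt d\,\Lambda^2$. The constant stage contributes $\lesssim\sqrt d\,\Lambda^2$. Stage $k$ of the ascent or descent contributes

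$$\lesssim\sqrt d\,\big(4^{-k}8^{k/2}\Lambda^2+8^{-k/2}2^kh^2/\Lambda\big)\le2\sqrt d\,\Lambda^2\,2^{-k/2},$$

which is summable in $k$. The total duration is at most $9/7$, which gives the bound on the number of moves. ∎

## C Proof of Theorem 2

Here $W$ is a sum of $d$ independent copies of a one-dimensional variable $W_1$, and $\mathbb Ee^{-W_1}=1$ by (A.1). Hence

$$a_d\le\mathbb Ee^{-W/2}=\Big\{1-\tfrac12\mathbb E\big(1-e^{-W_1/2}\big)^2\Big\}^d\le\exp\{-cd\,\mathbb E(1\wedge W_1^2)\}.$$

It suffices to prove two lower bounds on $\mathbb E(1\wedge W_1^2)$: the bound $c\lambda^3$ for all $\lambda$, and the bound $ch^4/(\lambda+h)^2$ for $\lambda\le h^{4/5}$. For larger $\lambda$ the first implies the second. The same split at $h^{4/5}$ gives the last inequality of the theorem.

Let $u_0,\dots,u_n$ be the positions of one coordinate, with $n=1/h$, and put $\omega_k=(u_k-u_{k-1})/h$. With $b=\psi_\lambda-\psi_0$, (B.7) gives

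$$W_1=b(u_0)-b(u_n)+\tfrac{h^2}8\{\psi_\lambda'(u_n)^2-\psi_\lambda'(u_0)^2\}+\sum_kT(u_{k-1},u_k).\tag{C.1}$$

Suppose that an upward step of length $\delta$ crosses $\pm\lambda$ after a fraction $\vartheta$ of its length. That crossing contributes $\pm\delta^2\vartheta(1-\vartheta)/(2\lambda)$ to the last sum.

Given $u_0$, we have $\omega_1\sim N(-h\psi_\lambda'(u_0)/2,1)$ and

$$\omega_{k+1}=e^{-h}\omega_k-\tfrac h2(1+e^{-h})\psi_\lambda'(u_k)+\sqrt{1-e^{-2h}}\,Z_k,$$

with independent standard Gaussians $Z_k$. Let $\mathbb P^\circ$ be the law obtained by deleting the terms in $\psi_\lambda'$. Under $\mathbb P^\circ$, the velocities sample a stationary Ornstein–Uhlenbeck process independent of $u_0$.

Since $|\psi_\lambda'|\le1$, we have $\mathrm{KL}(\mathbb P^\circ\,\|\,\mathbb P)\le1$, also conditionally on $u_0$. An event whose $\mathbb P^\circ$-probability is bounded below thus has $\mathbb P$-probability bounded below.

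**First bound.** Given $u_0\in[0,\lambda/2]$, all velocities lie in $[1,9]$ with probability at least $c$. In that case $u_n\ge\lambda$, so $b(u_n)=0$ and the remaining terms of (C.1) are non-negative. Thus $W_1\ge b(u_0)\ge\lambda/8$ with probability at least $c\lambda$.

**Second bound.** Let $\lambda\le h^{4/5}$. If $\lambda\le h$, put $\Omega=[4,5]$. Otherwise put

$$\Omega=\{\omega\in[4,5]:\operatorname{dist}(2\lambda/(h\omega),\mathbb Z)\ge1/100\}.$$

In the latter case $2\lambda/(h\omega)$ ranges over an interval of length at least $1/10$, so $\Omega$ has measure at least $c$.

For $n/3\le k\le2n/3$, let $A_k$ be the event that:

- $\omega_k\in\Omega$ and $\vartheta:=(-\lambda-u_{k-1})/(h\omega_k)\in(0,10^{-3})$;
- all velocities lie in $[1,9]$;
- $|\omega_i-\omega_k|\le h^{1/3}$ for $k\le i\le k+2\lambda/h+1$.

Under $\mathbb P^\circ$, given $\omega_k\in[4,5]$, the second condition has probability at least $c$. The third concerns a time interval of length $O(h^{4/5})$, so it fails with probability tending to zero as $h\to0$.

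Give $u_0$ Lebesgue measure in place of the Laplace law. Then $u_{k-1}$ has Lebesgue measure given the velocities, so $A_k$ has mass at least $ch$. The $A_k$ are disjoint and force $|u_0|\le10$, where the Laplace density is bounded below. Their union therefore has probability at least $c$ under $\mathbb P^\circ$, and hence under $\mathbb P$.

On $A_k$ the path increases from below $-\lambda$ to above $\lambda$. Thus

$$W_1=\frac{\delta'^2\vartheta'(1-\vartheta')-\delta^2\vartheta(1-\vartheta)}{2\lambda},$$

where $\delta=h\omega_k$, and $\delta',\vartheta'$ refer to the crossing of $\lambda$.

If $\lambda\le h$, both crossings occur in step $k$ and $\vartheta'=\vartheta+2\lambda/\delta$. This gives $W_1=\delta(1-\vartheta-\vartheta')\ge h$. The same formula holds for $\lambda=0$ by direct computation.

If $\lambda>h$, then $\delta'/\delta=1+O(h^{1/3})$, and

$$\vartheta'\equiv\vartheta+2\lambda/\delta+O(h^{2/15})\pmod 1.$$

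For small $h$, $\vartheta'$ is therefore at distance at least $1/200$ from $\mathbb Z$, while $\vartheta<10^{-3}$. Hence $W_1\ge ch^2/\lambda$. ∎

## D Proof of Theorem 3

### D.1 Cost and acceptance

Reversibility was shown in Appendix A.1. Stage $k$ has $4^{-k}/(\theta\Lambda)$ moves, so the schedule has at most $2/(\theta\Lambda)\le Cd^{1/4+\varepsilon}$ moves.

For large $d$, every stage of the ascent and descent satisfies (B.1), and $\theta^q\le d^{-10}$. By Proposition 1(b), stage $k$ contributes $\lesssim\sqrt d\,\Lambda^22^{-k/2}$ to the rejection probability. The idle moves contribute $C\sqrt d\,\Lambda^2$. Each of the at most $d$ plateau moves contributes $\lesssim d^{-9}$ by (B.3). Thus (A.2) gives $1-a_d\lesssim\sqrt d\,\Lambda^2\le d^{-\varepsilon}$.

Let $P^\uparrow$ and $P^\downarrow$ be the position kernels of the ascent and descent, started with a fresh momentum. The same estimate, restricted to the ascent and its idle move, gives

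$$\big\|\pi(dx)P^\uparrow(x,dx')-\pi^\Lambda(dx')P^\downarrow(x',dx)\big\|_{\mathrm{TV}}\lesssim d^{-\varepsilon}.\tag{D.1}$$

### D.2 The plateau

Let $\Pi$ be the position kernel of the plateau, started with a fresh momentum. Let $\Pi^*$ be the same kernel with the exact Hamiltonian flow in place of $\Phi$. It is $\pi^\Lambda$-reversible. It is also a positive operator, because the plateau is empty with probability $1/2$.

**Lemma 5.** $\|\pi^\Lambda\otimes\Pi-\pi^\Lambda\otimes\Pi^*\|_{\mathrm{TV}}\le Cd^{-5}$.

*Proof.* Consider one move from $(x,p)$, in the units of (B.3), with step size $\bar\theta\le\theta$. Write $(X(v),Y(v))=\Phi(x,v)$, and define $X^*,Y^*$ from the exact flow in the same way.

The maps $X/\bar\theta$ and $X^*/\bar\theta$ have derivative $I+O(\bar\theta^2)$ everywhere, in the norm $\|\cdot\|_{\infty\to\infty}$. They are therefore diffeomorphisms of $\mathbb R^d$. Also $D^2X^*/\bar\theta$ and $DY^*$ are bounded. Put $G=(X^*)^{-1}\circ X$. By (B.3), at $v=p^-$ and on the good event,

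$$|G(v)-v|_\infty+\|DG(v)-I\|_{\infty\to\infty}+|Y(v)-Y^*(G(v))|_\infty\lesssim\bar\theta^{\,q}.$$

The numerical move with noises $(\xi,\xi')$ has the same output as the exact move with noises

$$\Big(\xi+\frac{G(v)-v}s,\quad\xi'+\frac{\alpha\{Y(v)-Y^*(G(v))\}}s\Big).$$

This change of noises is a diffeomorphism. On the good event, its log-Jacobian and its effect on the Gaussian log-density are both $\lesssim d\,\bar\theta^{\,q}/s$. Since $s^2\ge\bar\theta\Lambda/2$, they are $O(d^{-7})$.

The two moves thus differ by $O(d^{-7})$ in total variation, on average over $(x,p)\sim\mu^\Lambda$. The exact chain preserves $\mu^\Lambda$, so we can couple the two chains move by move. There are at most $d$ moves. ∎

The next proof uses the test function $\langle\nabla\varphi(x),p\rangle$ from hypocoercivity [10]. As in [4], convexity makes the bound independent of the smoothness of the potential.

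**Lemma 6.** *The spectral gap of $\Pi^*$ is at least $c$.*

*Proof.* Put $h=h_0$ and $n=1/h$. Run exact moves from $z_0\sim\mu^\Lambda$, and let $X_t$, $t\in[0,1]$, be the position along the successive flows. For a centred $f\in L^2(\pi^\Lambda)$, put $D(t)=\|f(X_t)-f(X_0)\|$. Then

$$\langle f,(I-\Pi^*)f\rangle=\frac18\Big\{h\sum_{i=1}^nD(ih)^2+\frac1h\int_0^hD(t)^2\,dt\Big\}.\tag{D.2}$$

For $\varphi\in C_c^\infty(\mathbb R^d)$, let $\Theta=\langle\nabla\varphi(x),p\rangle$. Its derivative along the flow is

$$\Xi=\langle p,\nabla^2\varphi\,p\rangle-\langle\nabla U^\Lambda,\nabla\varphi\rangle.$$

Write $\mathcal L\varphi=\operatorname{tr}\nabla^2\varphi-\langle\nabla U^\Lambda,\nabla\varphi\rangle$, so that $\mathbb E[\Xi\mid x]=\mathcal L\varphi$. The inequalities (A.4), applied to $\pi^\Lambda$, give $\|\Xi\|^2\le3\|\mathcal L\varphi\|^2$ and $\|\Theta\|\le C\|\mathcal L\varphi\|$.

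Put $\beta_i=\mathbb E[f(X_0)\Theta(z_i)]$. Since $\mathbb E[f(X_{ih})\Theta(z_i)]=0$, we have $\beta_0=0$ and $|\beta_i|\le CD(ih)\|\mathcal L\varphi\|$. Each momentum update multiplies the conditional mean of $\Theta$ by $\alpha$. Therefore

$$\int_{(i-1)h}^{ih}\mathbb E[f(X_0)\Xi_t]\,dt=\beta_i/\alpha-\alpha\beta_{i-1}.$$

By stationarity, the integrand is at least $\langle f,\mathcal L\varphi\rangle-D(t)\|\Xi\|$. Sum over $i\le J$, use $1/\alpha-\alpha\le2h$, and let $\mathcal L\varphi\to f$ in $L^2$. This gives

$$Jh\,\|f\|\le C\Big\{D(Jh)+h\sum_{i=1}^nD(ih)+\int_0^1D(t)\,dt\Big\}.$$

Average over $J\in\{1,\dots,n\}$, and use $D(ih+t)\le D(ih)+D(t)$ for $t\in[0,h]$. Cauchy–Schwarz and (D.2) then give $\|f\|^2\le C\langle f,(I-\Pi^*)f\rangle$. ∎

### D.3 Mixing

Draw $Y\sim\pi^\Lambda$ and $Y'\sim\Pi^*(Y,\cdot)$. Then draw, conditionally independently, $X\sim P^\downarrow(Y,\cdot)$ and $X'\sim P^\downarrow(Y',\cdot)$. The law of $(X,X')$ is symmetric, and we write it as $\pi^*\otimes P^*$.

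For centred $f\in L^2(\pi^*)$, Lemma 6 and Jensen's inequality give

$$0\le\langle f,P^*f\rangle_{\pi^*}=\langle P^\downarrow f,\Pi^*P^\downarrow f\rangle_{\pi^\Lambda}\le(1-c)\|f\|_{\pi^*}^2.\tag{D.3}$$

By (D.1), Lemma 5 and the bound on $1-a_d$,

$$\delta:=\|\pi\otimes P-\pi^*\otimes P^*\|_{\mathrm{TV}}\lesssim d^{-\varepsilon}.$$

It follows that $\|\pi-\pi^*\|_{\mathrm{TV}}\le\delta$ and $\|\pi\otimes P-\pi\otimes P^*\|_{\mathrm{TV}}\le2\delta$. Since $P$ preserves $\pi$, coupling step by step gives

$$\|\pi\otimes P^t-\pi^*\otimes(P^*)^t\|_{\mathrm{TV}}\le(2t+1)\delta.$$

Finally, let $f=M^{-1}\,d\rho/d\pi$, which takes values in $[0,1]$. For any measurable set $A$ and the stationary chain $(X_t)$ with kernel $P$,

$$\rho P^t(A)-\pi(A)=M\operatorname{Cov}\big(f(X_0),\mathbf 1_A(X_t)\big).$$

Passing to the stationary chain with kernel $P^*$ changes this covariance by at most $3(2t+1)\delta$. For that chain, (D.3) bounds its absolute value by $(1-c)^t$. This proves the theorem. ∎
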